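\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Two-Stage Distributionally Robust Optimization:\\ The Price of Discarding Zero-Probability Scenarios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The C\&CG-DRO algorithm of Lu and Zeng enlarges its master problem with the atoms of an exact worst-case distribution, whereas basic column-and-constraint generation (C\&CG) performs one round of pricing. We show that the more thorough method has the larger worst-case iteration count. Let the recourse cost be convex and Lipschitz in a random vector of fixed dimension $d$, and let $\eps$ be the tolerance. We consider mean-zero distributions on the Euclidean ball, and Euclidean 1-Wasserstein balls on the cube with a fixed small radius and at least two samples. For $d\ge5$, in both settings, basic C\&CG needs $\Theta(\eps^{-(d-1)/2})$ iterations in the worst case, while C\&CG-DRO, with new atoms taken on the boundary of the support, needs $\Theta(\eps^{-d/2})$. The latter order is exact up to logarithms for $d=4$, and a polynomial separation persists for $d=3$. The lower bounds use linear recourse and a binary first stage whose size grows with $1/\eps$, and they hold however ties are broken. Keeping the first round of pricing solutions, even if they receive probability zero, restores the bound of basic C\&CG.
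\end{abstract}

\section{Introduction}
Exact algorithms for two-stage distributionally robust optimization (DRO) often maintain a finite pool of scenarios. A master problem optimizes against the distributions supported on the pool, and a subproblem proposes new scenarios. Each scenario brings a copy of the recourse problem into the master, so the rule that selects them matters greatly.

Basic column-and-constraint generation (C\&CG) reads the multipliers of the ambiguity set from the master and adds a scenario of largest reduced cost. The algorithm C\&CG-DRO of Lu and Zeng \cite{LZ} instead computes a worst-case distribution for the current decision, and in their experiments it is often faster by orders of magnitude. They also prove that, from a common pool, one iteration of their method gives bounds at least as good as one iteration of basic C\&CG. That comparison keeps every column produced while the distribution is computed. Their default implementation keeps only those of positive probability.

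We ask how far this comparison, and the iteration bounds of \cite{LZ}, can be improved. The answer depends on the discarded columns. Write C\&CG-DRO for the version that adds only atoms, and C\&CG-DRO$^+$ for the version that also keeps pricing solutions. For convex Lipschitz recourse costs, fixed $d\ge5$ and the conventions of Section~\ref{sec_rules}, we obtain the following worst-case iteration counts.
\begin{center}
\begin{tabular}{lccc}
\toprule
Ambiguity set & Basic C\&CG & C\&CG-DRO & C\&CG-DRO$^+$\\
\midrule
Mean zero, on the ball & $\Theta(\eps^{-(d-1)/2})$ & $\Theta(\eps^{-d/2})$ & $\Theta(\eps^{-(d-1)/2})$\\
Wasserstein, on the cube & $\Theta(\eps^{-(d-1)/2})$ & $\Theta(\eps^{-d/2})$ & $O(\eps^{-(d-1)/2})$\\
\bottomrule
\end{tabular}
\end{center}
In the second row, the radius $r\le1/4$ is fixed, and the worst case includes the positions of the $N\ge2$ samples. We also give, for $d\ge4$, polytopes on which C\&CG-DRO takes almost one iteration per vertex while basic C\&CG stops after two.

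Section~\ref{sec_lit} discusses earlier work. Sections~\ref{sec_upper} and~\ref{sec_lower} treat the mean constraint, the latter containing the main construction. Section~\ref{sec_wass} treats Wasserstein balls, and Section~\ref{sec_end} concludes.

\textbf{Notation}: The norm $\|\cdot\|$ is Euclidean, $\B$ is its closed unit ball, and $e_j$ is the $j$-th unit vector. The positive constants $c$ and $C$ depend only on the dimension and may change from line to line. ``Small'' means below such a constant. We put
\[
G_3(\eps)=\eps^{-5/4},\qquad G_4(\eps)=\eps^{-2}/\log^2(1/\eps),\qquad G_d(\eps)=\eps^{-d/2}\quad(d\ge5).
\]

\section{Related Research}\label{sec_lit}
The problem under study is
\begin{equation}\label{eq_dro}
\min_{x\in\mathcal X}\ f_1(x)+V(Q_x),\qquad V(Q)=\sup_{P\in\mathcal P}E_P[Q(\xi)],
\end{equation}
where $Q_x=Q(x,\cdot)$ is the recourse cost and $\mathcal P$ is a set of distributions on $\Xi\subset\R^d$. C\&CG originates in two-stage robust optimization \cite{ZZ}. Applying it to the dual form of \eqref{eq_dro} gives basic C\&CG; see, e.g., \cite{SD,Gamboa}. The primal approach of \cite{LZ} has since been extended to several single-stage models by Tian and Zeng \cite{TZ}.

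The iteration bounds in \cite{LZ} include a volume ratio, which has order $\eps^{-d}$ when the modulus of continuity is linear, and the number of vertices of $\Xi$ when the problem is linear. A packing argument in the decision space was used earlier by Mutapcic and Boyd \cite{MB}. Lower bounds are known for Kelley's method \cite{Nesterov} and for distributionally robust dual dynamic programming \cite{ZS}. They concern linear cuts in the decision space, and do not compare rules for generating scenarios.

The exponent $(d-1)/2$ is classical in the approximation of convex bodies by polytopes \cite{Dudley,BI}, including adaptive approximation \cite{Kamenev}. Our bounds for basic C\&CG adapt those arguments. Our digit construction is of the kind underlying Whitney's example of a function with an interval of critical values \cite{Whitney} and Assouad's snowflake embeddings \cite{Assouad}. To our knowledge, two questions have remained open.

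\noindent$(i)$ What is the worst-case iteration count of C\&CG-DRO for convex recourse costs?

\noindent$(ii)$ Over a complete run, is an exact worst-case distribution at least as useful as one round of pricing?

\section{Bounding the Number of Iterations from Above}\label{sec_upper}
Two intuitions guide this section. $(i)$ A pricing solution maximizes the reduced cost, which therefore falls only quadratically along the boundary nearby. An improvement of $\eps$ requires a distance of about $\sqrt\eps$ from all earlier scenarios. $(ii)$ An atom of a worst-case distribution maximizes the reduced cost for a different multiplier. In one direction, a distance of about $\eps$ may then suffice.

\subsection{Ambiguity Sets and Three Generation Rules}\label{sec_rules}
\begin{assumption}\label{as1}
Each $Q_x$ is convex and $1$-Lipschitz on $\Xi$, and every master problem has an optimal solution.
\end{assumption}
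This assumption holds throughout. We extend $Q_x$ to a convex $1$-Lipschitz function on $\R^d$, so that it has subgradients of norm at most one.

In the \emph{mean model}, $\mathcal P=\{P:E_P[\xi]=0\}$, the initial pool is $S^1=\{\pm e_1,\dots,\pm e_d\}$, and $\Xi$ is compact and convex with $S^1\subset\Xi\subseteq\B$. Restricting $P$ to a pool $S\supseteq S^1$ gives the value
\begin{equation}\label{eq_mean}
V_S(Q)=\min_{\beta\in\R^d}\ \max_{\xi\in S}\{Q(\xi)-\ip\beta\xi\}.
\end{equation}
This duality also holds for $S=\Xi$, since $0$ is interior to $\Xi$ \cite{Shapiro}.

In the \emph{Wasserstein model}, $\Xi=[-1,1]^d$, and we are given samples $y_1,\dots,y_N\in\Xi$ and a radius $r>0$. A distribution is described by a \emph{plan} $(P_1,\dots,P_N)$, with $P=\frac1N\sum_iP_i$ and $\frac1N\sum_iE_{P_i}\|\xi-y_i\|\le r$ \cite{MEK}. As in \cite{LZ}, each sample has its own pool $S_i$, initially $\{y_i\}$. Restricting each $P_i$ to $S_i$ gives
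\begin{equation}\label{eq_wass}
V_S(Q)=\min_{\beta\ge0}\ \beta r+\frac1N\sum_{i=1}^N\max_{\xi\in S_i}\{Q(\xi)-\beta\|\xi-y_i\|\}.
\end{equation}

In iteration $t$, the master minimizes $f_1(x)+V_{S^t}(Q_x)$, which we call the \emph{master value} of $x$. This gives a decision $x_t$, a lower bound $LB_t$ and an optimal multiplier $\beta_t$. \emph{Pricing} at $\beta$ means solving the inner maximizations of \eqref{eq_mean} or \eqref{eq_wass} over all of $\Xi$. We compare three rules.
\begin{description}
\item[Basic C\&CG] prices at $\beta_t$ and adds one maximizer to each pool. It bounds $V(Q_{x_t})$ from above by the resulting dual value.
\item[C\&CG-DRO] computes $V(Q_{x_t})$ and a finitely supported worst-case distribution or plan, and adds its atoms.
\item[C\&CG-DRO$^+$] does the same and also adds the scenarios of basic C\&CG. It may add further pricing solutions for $x_t$, at multipliers that are optimal for larger pools.
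\end{description}
Pools never shrink. A run stops when its best upper bound $UB$ satisfies $UB-LB_t\le\eps$. The second rule is Algorithm~1 of \cite{LZ} with their screening step (C2). The third covers their \textit{Oracle-2}, started from the current pool and run without screening.

\begin{assumption}\label{as2}
The atoms returned to C\&CG-DRO lie in $\partial\Xi$ in the mean model. In the Wasserstein model, the atoms of $P_i$ lie in $\partial\Xi\cup\{y_i\}$.
\end{assumption}
Such a solution always exists. Any other atom can be split between the ends of a chord through it, or between $y_i$ and the end of the ray from $y_i$. This preserves the constraints and, by convexity, does not lower the expectation. In particular, Assumption~\ref{as2} is automatic when the solution is unique.

Our lower bounds use \emph{linear instances}. These are given by finitely many decisions $t$, each with a cost $f_t$ and a function $Q_t$ that is a maximum of finitely many affine \emph{pieces}. To put them in the form \eqref{eq_dro}, let $x$ be binary with $\sum_tx_t=1$, and set
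\[
f_1(x)=\sum_tf_tx_t,\qquad
Q(x,\xi)=\min\{\eta:\ \eta\ge\ell(\xi)-\mathbf M(1-x_t)\ \text{ for all $t$ and pieces $\ell$ of $Q_t$}\},
\]
with $\mathbf M$ large. The recourse problem is a linear program in which $x$ and $\xi$ enter only the right-hand side.

\subsection{A Packing Lemma and the Mean Model}
The next lemma shows that a first-order term costs at most one extra dimension in a packing bound.

\begin{lem}\label{lem_pack}
Let $v_1,\dots,v_n,g_1,\dots,g_n\in\R^k$ have norm at most one, let $0<\sigma\le1$, and suppose that
\[
\|v_s-v_t\|^2-2\ip{g_t}{v_s-v_t}\ge\sigma^2\qquad\text{for all }s<t.
\]
Then $n\le C\sigma^{-(k+1)}$. If all $g_t$ vanish, then $n\le C\sigma^{-k}$.
\end{lem}
\begin{proof}
The second statement is the usual volume bound. For the first, define
\[
\Phi_t=\int_{\|z\|\le2}\min_{s\le t}\|z-v_s\|\,dz,
\]
so that $0\le\Phi_n\le\dots\le\Phi_1\le C$. Fix $t\ge2$. The points $z=v_t+\lambda g_t+p$ with $\lambda\in[\frac14,\frac12]$ and $\|p\|\le\sigma/4$ form a subset of the domain of integration, of volume at least $c\sigma^{k-1}(\|g_t\|+\sigma)$. For such $z$, $s<t$ and $w=v_s-v_t$, we have
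\begin{align*}
\|z-v_s\|^2-\|z-v_t\|^2
&=\lambda\big(\|w\|^2-2\ip{g_t}w\big)+(1-\lambda)\|w\|^2-2\ip pw\\
&\ge\tfrac14\sigma^2+\tfrac12\|w\|^2-\tfrac12\sigma\|w\|\ \ge\ \tfrac18\sigma^2.
\end{align*}
Since $a=\|z-v_t\|\le\|g_t\|/2+\sigma/4$, inserting $v_t$ lowers the integrand at $z$ by at least
\[
\sqrt{a^2+\sigma^2/8}-a\ \ge\ \frac{\sigma^2}{8(\|g_t\|+\sigma)}.
\]
Thus $\Phi_{t-1}-\Phi_t\ge c\sigma^{k+1}$, and the bound follows.
\end{proof}

\begin{theorem}\label{thm_upper}
Consider the mean model with small $\eps$.\\
$(i)$ Basic C\&CG and C\&CG-DRO$^+$ stop within $C\eps^{-(d-1)/2}$ iterations.\\
$(ii)$ If $\Xi=\B$ and Assumption~\ref{as2} holds, C\&CG-DRO stops within $C\eps^{-d/2}$ iterations.
\end{theorem}
\begin{proof}
Put $h_t(\xi)=Q_{x_t}(\xi)-\ip{\beta_t}\xi$. Because $S^1\subseteq S^t$,
\[
Q_{x_t}(0)-1+\|\beta_t\|_\infty\le\max_{S^t}h_t=V_{S^t}(Q_{x_t})\le Q_{x_t}(0)+1.
\]
So $h_t$ is convex with Lipschitz constant $L=1+2\sqrt d$.

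Every nonterminal iteration adds a point $\zeta_t$ with $h_t(\zeta_t)>\max_{S^t}h_t+\eps$. In case $(i)$, take the pricing solution, noting that $V(Q_{x_t})\le\max_\Xi h_t$. In case $(ii)$, take the atom with the largest $h_t$, noting that $V(Q_{x_t})=E_P[h_t]$ for the returned $P$. A subgradient $g_t$ of $h_t$ at $\zeta_t$ is then nonzero and satisfies
\begin{equation}\label{eq_sep}
\ip{g_t}{\zeta_t-\zeta_s}>\eps\qquad(s<t).
\end{equation}

$(i)$ We follow \cite{BI}. As $\zeta_t$ maximizes $h_t$, the vector $n_t=g_t/\|g_t\|$ is an outer normal of $\Xi$ at $\zeta_t$. Hence, for $s<t$,
\[
\|(\zeta_t+n_t)-(\zeta_s+n_s)\|^2\ge4\ip{\zeta_t-\zeta_s}{n_t-n_s}>4\eps/L.
\]
The balls of radius $\sigma=\sqrt{\eps/L}$ around the points $\zeta_t+n_t$ are therefore disjoint. They lie in $\{z:|\mathrm{dist}(z,\Xi)-1|\le\sigma\}$, whose volume is at most $C\sigma$ by Steiner's formula and $\Xi\subseteq\B$. So there are at most $C\sigma^{1-d}$ of them.

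$(ii)$ Each $\zeta_t$ lies in one of the $2d$ spherical caps $\{\pm\xi_j\ge d^{-1/2}\}$. Fix a cap, and parametrize it as $\psi(v)$ by the other coordinates, where $\|v\|^2\le1-1/d$. On this convex domain, the gradient and Hessian of $F_t(v)=\ip{g_t}{\psi(v)}$ have norm at most a constant $C_0$. For points $\zeta_s=\psi(v_s)$ and $\zeta_t=\psi(v_t)$ with $s<t$, Taylor's theorem and \eqref{eq_sep} give
\[
\|v_s-v_t\|^2-2\ip{\nabla F_t(v_t)/C_0}{v_s-v_t}>2\eps/C_0.
\]
Lemma~\ref{lem_pack} with $k=d-1$ bounds the number of points in the cap by $C\eps^{-d/2}$.
\end{proof}

\section{From a Fractal Point Set to Slow Instances}\label{sec_lower}
For a unit vector $a$, let $\ell_a(\xi)=\ip a\xi-1$. On $\B$ we have
\begin{equation}\label{eq_peak}
\ell_a(\xi)\le-\tfrac12\|\xi-a\|^2,\qquad \ell_a(a)=0.
\end{equation}
A standard argument with disjoint caps shows that Theorem~\ref{thm_upper}$(i)$ is sharp.

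\begin{prop}\label{prop_caps}
In the mean model with $\Xi=\B$, $d\ge2$ and small $\eps$, there is a linear instance on which every pool that permits termination has at least $c\eps^{-(d-1)/2}$ scenarios. Each of the three rules needs at least that many iterations.
\end{prop}
\begin{proof}
Put $\delta=2(1+\sqrt d)\eps$. Choose a set $U$ of at least $c\delta^{-(d-1)/2}$ unit vectors at distance at least $4\sqrt\delta$ from each other and from $S^1$. Decision $u\in U$ has cost zero, and $Q_u$ has the pieces $\ell_u+\delta$ and $\ell_a$, $a\in S^1$.

Balancing $u$ by points of $S^1$ gives $V(Q_u)\ge\delta/(1+\|u\|_1)\ge2\eps$. So termination requires a positive lower bound. By \eqref{eq_peak}, the pool must then meet each of the disjoint balls of radius $\sqrt{2\delta}$ around the points of $U$.

For $S^1\subseteq S\subseteq\B$, an optimal multiplier for $Q_u$ satisfies $\|\beta\|_\infty\le V_S(Q_u)\le\delta$. Every pricing solution has the form $(a-\beta)/\|a-\beta\|$ with $a\in S^1\cup\{u\}$, and lies within $2\sqrt d\,\delta$ of $a$. By complementary slackness for $S=\B$, the same holds for the atoms of a worst-case distribution. Hence an iteration reaches at most one of the balls.
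\end{proof}

To slow C\&CG-DRO further, we arrange its new atoms in about $1/\eps$ layers, spaced $\eps$ apart, with spacing $\sqrt\eps$ inside each layer. Two obstacles arise. $(i)$ Each layer needs a balancing atom on the opposite side. If old balancing atoms were good substitutes for the current one, the master could reweight them and close the gap. We therefore scatter them over a fractal set. $(ii)$ The master tends to select the decision that it underestimates most, and would skip ahead. We therefore build in a fixed distribution that makes the underestimate identical for all unvisited decisions.

\subsection{Placing the Balancing Atoms}
\begin{lem}\label{lem_fractal}
Let $d\ge3$ and let $\gamma>0$ be small. There are an integer $M\le1/\gamma$ with $M\gamma^{-(d-2)/2}\ge cG_d(\gamma)$ and points $w_0,\dots,w_{M-1}\in[0,1]^{d-2}$ such that
\begin{equation}\label{eq_snow}
\|w_k-w_l\|^2+\Big(\frac{k-l}M\Big)^2\ge\gamma|k-l|\qquad\text{for all }k,l.
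\end{equation}
\end{lem}
\begin{proof}
For $d\ge5$, let $M=16^n$ with $n$ maximal subject to $144M\le1/\gamma$. Fix an injection $\phi:\{0,\dots,15\}\to\{0,1,2\}^3$. Let $k_j$ be the base-16 digits of $k$, and put $w_k=4^{-n}\sum_{j<n}4^j\phi(k_j)$, padded with zeros. If $j$ is the highest position where $k$ and $l$ differ, then $|k-l|<16^{j+1}$ and
\[
\|w_k-w_l\|\ge4^{-n}\Big(4^j-2\sum_{i<j}4^i\Big)\ge4^{j-n}/3.
\]
Thus $\|w_k-w_l\|^2\ge|k-l|/(144M)$.

For $d=4$, let $M=4^n$ with $n$ maximal subject to $4n^2M\le1/\gamma$. Use base-4 digits and a bijection $\phi$ onto $\{0,1\}^2$, and put $w_k=(n2^n)^{-1}\sum_{j<n}(j+1)2^j\phi(k_j)$. Since $\sum_{i<j}(i+1)2^i=(j-1)2^j+1$, these points lie in $[0,1]^2$. A highest differing position $j$ gives $\|w_k-w_l\|\ge2^j/(n2^n)$. Thus $\|w_k-w_l\|^2\ge|k-l|/(4n^2M)$.

For $d=3$, let $n$ be the largest perfect square with $2n^2\le1/\gamma$. Put $M=n^{3/2}$ and $w_k=(k\bmod n)/n$. If $|k-l|<n/2$, the first term of \eqref{eq_snow} is at least $|k-l|/n^2$. Otherwise the second term is at least $|k-l|/(2n^2)$.

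The three values of $M$ have orders $\gamma^{-1}$, $\gamma^{-1}/\log^2(1/\gamma)$ and $\gamma^{-3/4}$, as required.
\end{proof}

From now on, $\kappa=1/(4\sqrt d)$ and $\Gamma=\sqrt\gamma\,\mathbb Z^{d-2}\cap[0,1]^{d-2}$. We number the pairs $(k,w)\in\{0,\dots,M-1\}\times\Gamma$ as $t=1,\dots,T$, with $k$ nondecreasing. Then $T=M|\Gamma|\ge cG_d(\gamma)$.

\subsection{The Lower Bound for C\&CG-DRO}
\begin{theorem}\label{thm_lower}
In the mean model with $\Xi=\B$, $d\ge3$ and small $\eps$, there is a linear instance on which C\&CG-DRO performs at least $cG_d(\eps)$ nonterminal iterations. In these iterations, the optimal decision of the master and its worst-case distribution are unique.
\end{theorem}
\begin{proof}
Define
\[
\theta=\frac{\kappa^2\gamma M}4\le\frac{\kappa^2}4,\qquad
\sigma=\frac{\kappa^2\gamma}8,\qquad
\delta=\frac\sigma{4\sqrt d},\qquad
\tau=\frac\delta{4T},
\]
and choose $\gamma$ so that $\delta=2\eps$. For an angle $\varphi$ and $w\in[0,1]^{d-2}$, let
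\[
a(\varphi,w)=\big(\rho\cos\varphi,\ \rho\sin\varphi,\ \kappa(\mathbf 1+w)\big),
\]
where $\rho=\rho(w)>0$ makes this a unit vector. Since $\|\kappa(\mathbf 1+w)\|\le1/2$, we have $\rho\ge\sqrt3/2$. For $|\varphi-\varphi'|\le1$, it follows that
\begin{equation}\label{eq_dist}
\|a(\varphi,w)-a(\varphi',w')\|^2\ge\kappa^2\|w-w'\|^2+3\sin^2\tfrac{\varphi-\varphi'}2
\ge\kappa^2\big(\|w-w'\|^2+(\varphi-\varphi')^2\big).
\end{equation}
Put $a_{k,w}=a(k/M,w)$ and $b_k=a(\pi+k/M,w_k)$. The first two coordinates show that the three families $\{a_{k,w}\}$, $\{b_k\}$ and $\{\pm e_j:j\ge3\}$ are at distance at least $\sqrt3/2$ from one another.

Decision $t=(k,w)$ has cost $\tau t$, and
\[
Q_t=\max\Big\{\max_{a\in A_t}\ell_a,\ \ell_{e_3}-2\delta\Big\},\qquad
A_t=\{a_{k,w},\,b_k,\,-e_3,\dots,-e_d\}.
\]
By \eqref{eq_peak}, $Q_t\le0$ on $\B$, with equality exactly on $A_t$. There is exactly one mean-zero distribution on $A_t$, and all its weights are positive. Indeed, the first two coordinates fix a positive ratio between the weights of $a_{k,w}$ and $b_k$. Coordinate $j\ge3$, in which both points are positive, then fixes the weight of $-e_j$. Therefore $V(Q_t)=0$, and selecting $t$ adds precisely $A_t$.

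\medskip\noindent\textit{Claim:} If $S^1\subseteq S\subseteq S^1\cup A_1\cup\dots\cup A_{t-1}$, then $V_S(Q_t)=-\delta$.

\noindent\textit{Proof of Claim:} We have $Q_t(e_3)=-2\delta$ and $Q_t(-e_3)=0$, so $V_S(Q_t)\ge-\delta$. For the reverse inequality, we build an affine majorant of $Q_t$ on $S$. With $\varphi=k/M$, let
\[
H_0(\xi)=\theta(\xi_1\sin\varphi-\xi_2\cos\varphi),\qquad
H_1(\xi)=-1-\sum_{j\ge3}\xi_j-2\sqrt d\,(\xi_1\cos\varphi+\xi_2\sin\varphi).
\]
The function $H_0$ vanishes on $Z=\{b_k,e_3,-e_3,\dots,-e_d\}$. By \eqref{eq_peak}, $Q_t(\xi)\le-\frac12\mathrm{dist}(\xi,A_t\cup\{e_3\})^2$. We use this to check that $Q_t\le H_0-\sigma$ on $S\setminus Z$.
\begin{enumerate}
\item At $a_{l,w'}$ with $l<k$, we have $Q_t\le0$ and $H_0\ge\theta\frac{\sqrt3}2\sin\frac1M\ge\frac\theta{2M}=\sigma$.
\item At $a_{k,w'}$ with $w'\ne w$, we have $H_0=0$, and $Q_t\le-\kappa^2\gamma/2$ by \eqref{eq_dist}.
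\item At $b_l$ with $l<k$, we have $H_0\ge-\theta(k-l)/M=-\kappa^2\gamma(k-l)/4$. Also, $Q_t\le-\kappa^2\gamma(k-l)/2$ by \eqref{eq_snow}, \eqref{eq_dist} and $\gamma M\le1$.
\item A point of $S^1\setminus Z$ is at distance at least $\kappa$ from $A_t\cup\{e_3\}$. There, $Q_t\le-\kappa^2/2$ and $H_0\ge-\kappa^2/4$.
\end{enumerate}
As $|H_1|\le4\sqrt d$ on $\B$, the function $H=H_0+\delta H_1$ majorizes $Q_t$ on $S\setminus Z$. It also does so on $Z$, since $H_1(-e_j)=0$ for $j\ge3$, $H_1(e_3)=-2$, and
\[
H_1(b_k)\ge-1-\sqrt d/2+\sqrt{3d}>0.
\]
Hence $V_S(Q_t)\le H(0)=-\delta$. \hfill$\square$

\medskip
Suppose that decisions $1,\dots,t-1$ have been selected, where $t\le T$. Each $s<t$ has master value $\tau s>0$. By the claim, each $s\ge t$ has master value $\tau s-\delta<0$. So $t$ is the unique optimum. Moreover, $UB\ge0$ and $LB_t\le-3\delta/4<-\eps$. By induction, none of the first $T$ iterations is terminal.
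\end{proof}

\subsection{Two Iterations versus Almost All Vertices}
Theorems~\ref{thm_upper} and~\ref{thm_lower} compare the worst cases of the two methods. On a single instance, the difference can be much larger.

\begin{prop}\label{prop_two}
Let $d\ge4$. For small $\eps$, there is a linear instance of the mean model, on a polytope with $K\ge cG_d(\eps)$ vertices, on which basic C\&CG stops in iteration two with zero gap. On the same instance, C\&CG-DRO performs at least $(1-o(1))K$ iterations as $\eps\to0$.
\end{prop}
\begin{proof}
We modify the preceding instance. Let $p=(e_3+e_4)/\sqrt2$ and $v=(e_1+e_2)/\sqrt2$. Let $\Xi$ be the convex hull of $S^1$, all $A_t$, and $\{p,v,-v\}$. It has $K=T+M+2d+3=(1+o(1))T$ vertices. Add the piece $\ell_p-\delta$ to each $Q_t$, and introduce two decisions. Decision $*$ has cost $-\delta/2$ and zero recourse cost. Decision $0$ has cost $-2\delta$ and
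\[
Q_0=\max\Big\{\max_{a\in S^1}\ell_a,\ \ell_v+2\delta,\ \ell_{-v}+2\delta,\ \ell_p+4\delta\Big\}.
\]

The new piece does not change the zero set of $Q_t$. The claim also survives, even if $\pm v$ are added to $S$. Indeed, $\pm v$ satisfy the estimates of case~4. The new piece is at most $1/\sqrt2-1<-1/4$ at every vertex other than $p$, while $H\ge-\theta-\sigma>-1/4$.

Since $Q_0=0$ on $S^1$, both algorithms first select decision $0$, with the unique multiplier $\beta=0$. Basic C\&CG adds $p$. The distribution with weight $1/(1+\sqrt2)$ on $p$, and the rest split equally between $-e_3$ and $-e_4$, has mean zero. It gives every decision other than $*$ a master value above $-\delta/2$. So the second iteration selects $*$ and closes the gap.

For C\&CG-DRO, consider the affine function $2\delta+\frac52\delta\ip p\xi$. It equals $Q_0$ at $\pm v$ and exceeds it at $p$. At the other vertices it is positive, because $\ip p\xi\ge-1/\sqrt2$, whereas $Q_0\le0$. By convexity it majorizes $Q_0$ on $\Xi$, strictly outside the segment $[-v,v]$. On that segment, equality holds only at the ends. Thus $V(Q_0)=2\delta$, and the first iteration adds exactly $\pm v$. Decision $0$ then has master value zero. Since $\tau T-\delta<-\delta/2$, decisions $1,\dots,T$ follow as before.
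\end{proof}

\begin{remark}
$(i)$ Proposition~\ref{prop_two} shows that the vertex bound of \cite{LZ} is asymptotically attained. On a polytope, their \textit{Oracle-2} with zero tolerance is exact and finite, so the example applies to that oracle followed by screening.\\
$(ii)$ There is no conflict with the one-iteration comparison in \cite{LZ}, which concerns C\&CG-DRO$^+$. By Proposition~\ref{prop_caps}, that comparison cannot yield a better worst-case order than basic C\&CG in the mean model on the ball.
\end{remark}

\section{Further Results on Wasserstein Ambiguity Sets}\label{sec_wass}
The intuition for Wasserstein balls is similar, with the transport distance in the role of the angle. One group of samples travels slightly farther in each layer, and a second group travels correspondingly less. The fractal set prevents the master from profitably spending the budget left over by an older layer.

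\subsection{Bounds That Do Not Depend on the Sample Size}
\begin{theorem}\label{thm_wupper}
Consider the Wasserstein model with $d\ge3$, any $N$, any $r>0$ and small $\eps$.\\
$(i)$ Basic C\&CG and C\&CG-DRO$^+$ stop within $C\eps^{-(d-1)/2}$ iterations if $d\ge4$, and within $C\eps^{-1}\log(1/\eps)$ iterations if $d=3$.\\
$(ii)$ Under Assumption~\ref{as2}, C\&CG-DRO stops within $C\eps^{-d/2}$ iterations.
\end{theorem}
\begin{proof}
Let $q=(d-1)/2$ in case $(i)$ and $q=d/2$ in case $(ii)$. Put $h_{it}(\xi)=Q_{x_t}(\xi)-\beta_t\|\xi-y_i\|$. Let $\zeta_{it}$ be the pricing solution in case $(i)$, and the atom of $P_i$ with the largest $h_{it}$ in case $(ii)$. Define
\[
\eta_{it}=\Big(h_{it}(\zeta_{it})-\max_{S^t_i}h_{it}\Big)^+.
\]
By \eqref{eq_wass} and the transport constraint, a nonterminal iteration has $\frac1N\sum_i\eta_{it}>\eps$.

\medskip\noindent\textit{Claim:} For each $i$ and $s>0$, at most $Cs^{-q}$ iterations have $\eta_{it}\ge s$.

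\noindent\textit{Proof of Claim:} Take such an iteration, drop the indices, and put $\rho=\|\zeta-y\|$. We have $s\le\eta\le h(\zeta)-h(y)\le(1-\beta)\rho$. So $\beta<1$ and $\eta\le\rho\le2\sqrt d$.

The point $\zeta$ lies in $\partial\Xi$. In case $(ii)$ this is Assumption~\ref{as2}. In case $(i)$, $h$ is convex on the ray from $y$ through $\zeta$, so an interior maximum would force $h(\zeta)=h(y)$.

Combining a subgradient inequality for $Q$ with $\|\xi-y\|\le(\rho^2+\|\xi-y\|^2)/(2\rho)$ gives a vector $g$, with $\|g\|\le2$, such that
\begin{equation}\label{eq_semi}
h(\xi)\ge h(\zeta)+\ip g{\xi-\zeta}-\|\xi-\zeta\|^2/(2\rho)\qquad\text{for all }\xi.
\end{equation}
Classify the iterations by the face $F$ whose relative interior contains $\zeta$, and by the number $R=2^{1-j}\sqrt d$, $j\ge0$, with $R/2<\rho\le R$. An earlier point $\zeta'$ of the same class lies in the pool, so \eqref{eq_semi} yields
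\[
\|\zeta'-\zeta\|^2-2\ip{\rho g}{\zeta'-\zeta}\ge Rs.
\]
Here $g$ may be replaced by its projection on the direction space of $F$. In case $(i)$, this projection vanishes by \eqref{eq_semi} and the maximality of $\zeta$. Take the projection of $y$ on the affine hull of $F$ as the origin, and divide lengths by $2R$. Lemma~\ref{lem_pack}, with $k=d-1$ and $\sigma^2=s/(4R)$, bounds the class size by $C(R/s)^q$. Summing over $F$ and $R$ proves the claim. \hfill$\square$

\medskip
If the first $n$ iterations are nonterminal, integrating the claim gives
\[
n\eps<\frac1N\sum_i\sum_{t\le n}\eta_{it}\le\frac{n\eps}2+C\int_{\eps/2}^{2\sqrt d}s^{-q}\,ds.
\]
Both statements follow.
\end{proof}

\subsection{Lower Bounds with Two Sample Locations}
\begin{theorem}\label{thm_wlower}
Let $d\ge3$, $N\ge2$ and $0<r\le1/4$, and let $\eps/r$ be small. For each statement below, there are samples and a linear instance of the Wasserstein model on which it holds however ties are broken.\\
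$(i)$ Basic C\&CG performs at least $c(r/\eps)^{(d-1)/2}$ iterations.\\
$(ii)$ C\&CG-DRO performs at least $cG_d(\eps/r)$ iterations.
\end{theorem}
\begin{proof}
$(i)$ Put all samples at the origin. Choose at least $c(r/\eps)^{(d-1)/2}$ unit vectors $u$, with no zero coordinates and with mutual distances at least $4\sqrt{\eps/r}$. Decision $u$ has cost zero and $Q_u(\xi)=\ip u\xi$, so $V(Q_u)=r$. Termination requires, for every $u$, a pool point with $\ip u\xi>(1-2\eps/r)\|\xi\|$. No point serves two vectors $u$.

In a nonterminal iteration, $\ip u\xi-\beta\|\xi\|$ has a positive maximum on the cube. Its maximizer is unique. This is clear for $\beta=0$. For $\beta>0$, two maximizers would lie on one ray from the origin, along which the objective strictly increases. So all samples receive the same scenario, and an iteration serves at most one $u$.

$(ii)$ Split the samples into two groups, with total weights $p_1,p_2\in[\frac13,\frac23]$. Put $r_j=r/(5p_j)\le3/20$, $s_1=1$ and $s_2=-1$. Place group $j$ at $y^j=s_j(1-r_j)e_d$, and give it the local coordinates $z=s_j(\xi-y^j)/r_j$. The cube lies in $\{z_d\le1\}$.

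For $\rho\in[2,3]$ and a unit vector $\omega\in\R^{d-1}$, the point $D=D(\rho,\omega)=(\sqrt{\rho^2-1}\,\omega,1)$ has norm $\rho$ and represents a boundary point of the cube. With $u=D/\rho$, define the piece
\[
\ell^j_D(\xi)=r_j\big(\ip uz-1+z_d\big),
\]
whose gradient has norm at most two.

Call $(\|\xi-y^j\|-\ell(\xi))/r_j$ the \emph{loss} of a piece $\ell$ for group $j$. The loss of $\ell^j_D$ for its own group is
\[
\lambda_D(z)=\|z\|-\ip uz+1-z_d.
\]
On the cube it is nonnegative, vanishes only at $D$, and equals one at $z=0$. For the other group $j'$, the loss exceeds one everywhere, since
\[
\ell^j_D(\xi)-\|\xi-y^{j'}\|\le\ip{s_ju}{y^{j'}-y^j}=-(2-r_1-r_2)/\rho<-\tfrac12.
\]
For $D'=D(\rho',\omega')$ and $u'=D'/\rho'$, we have
\begin{equation}\label{eq_loss}
\lambda_D(D')=\tfrac{\rho'}2\|u-u'\|^2\ge\tfrac34\|\omega-\omega'\|^2+\big(\tfrac1\rho-\tfrac1{\rho'}\big)^2
\ge\tfrac1{81}\big(\|\omega-\omega'\|^2+(\rho-\rho')^2\big).
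\end{equation}

Let $\omega^\pm(w)=(\kappa w,\pm\sqrt{1-\kappa^2\|w\|^2})$, and define
\[
a_{k,w}=D\big(2+\tfrac kM,\omega^+(w)\big),\quad
c_k=D\big(2+\tfrac kM,\omega^-(w_k)\big),\quad
b_k=D\big(3-\tfrac kM,\omega^+(w_k)\big).
\]
The $a$-points and $c$-points belong to group 1, and the $b$-points to group 2. Put $\mu=\kappa^2/81$, $\delta=\mu\gamma/2$, $\theta=\delta M\le\mu/2$ and $\tau=\delta/(4T)$. By \eqref{eq_snow} and \eqref{eq_loss},
\begin{equation}\label{eq_losses}
\lambda_{b_k}(b_l),\ \lambda_{c_k}(c_l)\ge2\delta|k-l|,\qquad
\lambda_{a_{k,w}}(a_{k,w'})\ge2\delta\quad(w'\ne w).
\end{equation}
The loss between an $a$-point and a $c$-point is at least $\mu$, in either order.

For each $k$ and each $t=(k,w)$, let
\[
R_k=\max\{\ell^1_{c_k},\ \ell^2_{b_k}\},\qquad
Q_t=\max\{\ell^1_{a_{k,w}},\ \ell^1_{c_k}-r_1\delta,\ \ell^2_{b_k}\}.
\]
For any of these functions $Q$, let $\Lambda_j\ge0$ be the smallest loss of its pieces for group $j$. Let $E_j$ denote expectation under a plan, conditional on group $j$. Since $p_jr_j=r/5$, the transport constraint reads $\sum_jE_j\|z\|\le5$, and
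\begin{equation}\label{eq_def}
\Delta_S(Q):=5-\frac5rV_S(Q)=\min\Big\{\Big(5-\sum_jE_j\|z\|\Big)+\sum_jE_j\Lambda_j\Big\},
\end{equation}
where the minimum is over feasible plans on the pools.

Over the whole cube this minimum is zero, so $V(Q)=r$, and the minimizer is unique. For $R_k$ it sends the two groups to $c_k$ and $b_k$. For $Q_t$ it sends them to $a_{k,w}$ and $b_k$.

We use two kinds of decisions. \emph{Preparatory} decision $k$ has cost $-2r$ and recourse cost $2R_k$. \emph{Main} decision $t$ has cost $-r+r\tau t/5$ and recourse cost $Q_t$. In units of $r/5$, their master values are $-2\Delta_S(R_k)$ and $\tau t-\Delta_S(Q_t)$. Their true values are nonnegative, so $UB\ge0$ throughout.

\medskip\noindent\textit{Claim 1:} The first $M$ iterations select all preparatory decisions, in some order, with master values at most $-8\delta$.

\noindent\textit{Proof of Claim 1:} Suppose that only preparatory decisions have been selected so far. If $k$ is among them, then $\Delta_S(R_k)=0$. Otherwise $\Lambda_1,\Lambda_2\ge2\delta$ on the pools, and so $\Delta_S(R_k)\ge4\delta$. For $t=(k,w)$ we have $Q_t\ge R_k-r_1\delta$, which gives $\Delta_S(Q_t)\le\Delta_S(R_k)+3\delta$. As long as $\Delta^*=\max_k\Delta_S(R_k)$ is positive, every main decision therefore has master value at least $-\Delta^*-3\delta>-2\Delta^*$. So the master selects a new preparatory decision. \hfill$\square$

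\medskip\noindent\textit{Claim 2:} If all preparatory decisions have been selected, and no main decision numbered $t$ or higher, then $\Delta_S(Q_t)=\delta$.

\noindent\textit{Proof of Claim 2:} Write $t=(k,w)$. Sending the groups to $c_k$ and $b_k$ shows that $\Delta_S(Q_t)\le\delta$. For the converse, we check that on the respective pools
\begin{equation}\label{eq_cert}
\Lambda_1(z)\ge\delta+\theta\big(\|z\|-2-\tfrac kM\big),\qquad
\Lambda_2(z)\ge\theta\big(\|z\|-3+\tfrac kM\big).
\end{equation}
Both right-hand sides are at most $\delta+\theta\le\mu$. So we need only examine pairs of a piece and a pool point whose loss may be below $\mu$. There are four kinds, and \eqref{eq_losses} covers them.
\begin{enumerate}
\item The piece of $a_{k,w}$ at $a_{l,w'}$, $l<k$, has nonnegative loss. The right-hand side is $\delta-\delta(k-l)\le0$.
\item The same piece at $a_{k,w'}$, $w'\ne w$, has loss at least $2\delta$. The right-hand side is $\delta$.
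\item The lowered piece of $c_k$ at $c_l$ has loss at least $\delta+2\delta|k-l|$. The right-hand side is $\delta+\delta(l-k)$.
\item The piece of $b_k$ at $b_l$ has loss at least $2\delta|k-l|$. The right-hand side is $\delta(k-l)$.
\end{enumerate}
By \eqref{eq_cert}, the objective in \eqref{eq_def} is at least $\delta+(1-\theta)(5-\sum_jE_j\|z\|)\ge\delta$. \hfill$\square$

\medskip
After the first $M$ iterations, selected decisions have nonnegative master values. By Claim~2 and induction, the master then selects $t=1,\dots,T$ in order, with values $\tau t-\delta\le-3\delta/4$.

Finally, divide all costs by four, so that Assumption~\ref{as1} holds. The gap is at least $3r\delta/80$ in each of the first $M+T$ iterations. Choosing $\gamma$ so that $\eps=r\delta/40$ completes the proof.
\end{proof}

\begin{remark}
For fixed $r$ and every $d\ge3$, the lower bound of Theorem~\ref{thm_wlower}$(ii)$ exceeds the upper bound of Theorem~\ref{thm_wupper}$(i)$ by a power of $1/\eps$. The remedy adds one scenario per sample and iteration, or one per iteration in the mean model. A column generation oracle started from the current pool computes these scenarios anyway.
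\end{remark}

\section{Conclusions}\label{sec_end}
For convex Lipschitz recourse costs and $d\ge5$, we determined the worst-case dependence of C\&CG-DRO on $\eps$ for a mean constraint on the ball and for Wasserstein balls on the cube, under the conventions above. It exceeds that of basic C\&CG by a factor of order $\eps^{-1/2}$. Exempting the first round of pricing solutions from screening removes this factor. These statements concern the number of master problems, and are compatible with the favorable running times reported in \cite{LZ}.

Our bounds do not match in low dimension: a factor $\log^2(1/\eps)$ remains for $d=4$, and the exponent lies between $5/4$ and $3/2$ for $d=3$. The slow instances also have a discrete first stage with many decisions. Whether the separation occurs for a convex first stage with unique master solutions is left open.

\end{document}
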